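\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{de}{Definition}
\newtheorem{nota}[de]{Notation}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{cor}[de]{Corollary}
\newtheorem{remark}[de]{Remark}
\newtheorem{example}[de]{Example}

\renewcommand{\le}{\leqq}
\renewcommand{\ge}{\geqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\nom}{\hat{c}}
\newcommand{\zR}{z^{\mathrm{R}}}
\newcommand{\zL}{z^{\mathrm{L}}}
\newcommand{\YR}{Y^{\mathrm{R}}}
\newcommand{\YL}{Y^{\mathrm{L}}}

\begin{document}

\title{A tight bound on the bottleneck approach to multi-objective minmax robust optimization with randomly ordered interval lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we analyze the bottleneck approach of Raith, Schmidt, Sch\"obel and Thom (2017) for combinatorial optimization with cardinality-constrained uncertainty. The feasible set and the nominal costs are arbitrary, and the interval lengths are assigned to the $n$ uncertain elements in uniformly random order. First, for one objective with budget $\Gamma$, we determine the largest possible expected number $B(n,\Gamma)$ of non-dominated points of the bottleneck problem exactly, for all $n$ and $\Gamma$. It is of order $n(\log n)^{\Gamma-1}$ for fixed $\Gamma\ge1$ and never exceeds $e^{2\sqrt n}$, whereas the worst order gives $\Theta(n^\Gamma)$ and up to $2^n$ points. It is polynomial in $n$ if and only if $\Gamma=O(\log n)$. For several objectives with independent orders the exact maximum is the product of these numbers and the width of the set of nominal cost vectors. Second, we give two limits to improvements, both on series-parallel graphs in which some edges are certain. No pairwise dominance rule that is valid for all continuations of a path lowers the bound on the number of labels. With one certain objective and geometric interval lengths in the others, the robust counterpart itself attains the bound.
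\end{abstract}

\section{The bottleneck approach with randomly ordered interval lengths}\label{sec_intro}

\subsection{Introduction}

Under cardinality-constrained uncertainty each cost lies in an interval, and at most $\Gamma$ costs leave their nominal values \cite{BS03}. Raith et al.\ \cite{RSST17} give two methods for problems with several such objectives. One of them solves a list of deterministic subproblems, whose length they bound. The other one is the \emph{bottleneck approach}. It replaces each objective by its nominal cost and its $\Gamma$ largest interval lengths, computes the non-dominated points of this larger problem, and filters them. For shortest paths it leads to a label setting algorithm (LSA). In their experiments LSA is the faster method for small $\Gamma$ and slows down sharply as $\Gamma$ grows. They give no bound on the number of points it computes. We ask how large this number is, and whether better dominance tests can reduce it.

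The bounds known for objectives of this kind come from counting their possible values. Gorski et al.\ \cite{GKR12} solve problems with one arbitrary objective and a fixed number of bottleneck or $j$-max objectives through polynomially many constrained problems. Sch\"afer et al.\ \cite{SDF18} bound the number of labels for paths with a fixed number of ordinal levels. In our setting, with one objective and $n$ uncertain elements, counting gives $\sum_{j\le\Gamma}\binom nj$, and this is attained if the interval lengths are ordered adversarially.

Much smaller bounds are known for random data in other settings. Bentley et al.\ \cite{BKST78} treat independent random vectors, but the objective vectors of overlapping solutions are dependent. Smoothed analysis gives polynomial bounds for a fixed number of sum objectives whose coefficients have bounded densities \cite{BV04,BRV07,RT09}. It does not apply to $j$-max objectives, for which only the order of the coefficients matters. We know of no earlier subexponential bound for the bottleneck approach on arbitrary feasible sets with large $\Gamma$.

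We let the feasible set and the nominal costs be arbitrary and assume that the interval lengths are then assigned in uniformly random order. Our main result is that, for one objective, a simple chain of optional edges is exactly the worst instance. It has $B(n,\Gamma)$ non-dominated points on average, where $B$ is given by a short recurrence and satisfies
\[
B(n,\Gamma)=\begin{cases}
(1+o(1))\, n(\ln n)^{\Gamma-1}/(\Gamma-1)! & \text{for fixed }\Gamma\ge1,\\[2pt]
\exp\big((2+o(1))\sqrt{\Gamma\ln(n/\Gamma)}\big) & \text{if }\Gamma/\ln n\to\infty\text{ and }\Gamma/n\to0,\\[2pt]
\sum_{j=0}^n\binom nj/j!=e^{(2+o(1))\sqrt n} & \text{for }\Gamma=n.
\end{cases}
\]
Thus, in this model, LSA creates polynomially many labels in expectation on all graphs precisely when $\Gamma=O(\log n)$.

The chain can be analyzed by exchanging one element for another. In a general feasible set such exchanges destroy feasibility, and the main difficulty is to show that this never increases the expected number of points. We do so with a rank argument based on the divided difference operators of Schubert calculus \cite{BGG73,Mac91}. Bounding an acyclic set by the rank of a matrix is a known device, see, e.g., \cite{BBJK11}. The value $B(n,n)$ is the expected number of increasing subsequences of a random permutation, which was studied by Lifschitz and Pittel \cite{LP81}. Our recurrence resembles the one that Matou\v{s}ek et al.\ \cite{MSW96} obtain for randomized linear programming.

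The rest of Section~\ref{sec_intro} introduces the model and the chain. In Section~\ref{sec_upper} we prove the upper bound, first for one and then for several objectives. Section~\ref{sec_lower} contains matching lower bounds for the bottleneck problem, for the robust counterpart and for other dominance rules. In Section~\ref{sec_growth} we evaluate $B(n,\Gamma)$.

\subsection{The robust counterpart and the bottleneck problem}

We write $[n]=\{1,\dots,n\}$ and use $\le$ componentwise for vectors. Given an objective function $z$ on a finite set $Q$, a solution $q$ is \emph{efficient}, and $z(q)$ is a \emph{non-dominated point}, if no $q'\in Q$ satisfies $z(q')\le z(q)$ and $z(q')\ne z(q)$.

An instance with $k\ge1$ objectives consists of a finite set $E$, a family $Q$ of feasible subsets of $E$, nominal costs $\nom_e\in\R^k$, interval lengths $\delta_{e,i}\ge0$ and integer budgets $\Gamma_i\ge0$. Put $\nom(q)=\sum_{e\in q}\nom_e$.

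\begin{de}[\cite{RSST17}]
For $q\subseteq E$ let $b_i(q)\in\R^{\Gamma_i}$ list the $\Gamma_i$ largest of the numbers $\delta_{e,i}$, $e\in q$, in non-increasing order, with multiplicities and padded with zeros. The \emph{bottleneck problem} is
\[ \min_{q\in Q}\ \zL(q)=\big(\nom(q),b_1(q),\dots,b_k(q)\big). \]
The \emph{robust counterpart} is $\min_{q\in Q}\zR(q)$, where $\zR_i(q)$ is $\nom_i(q)$ plus the sum of the entries of $b_i(q)$.
\end{de}

We denote the numbers of non-dominated points of these problems by $\YL$ and $\YR$. The following observation shows in particular that $\YR\le\YL$.

\begin{lemma}\label{lemma_coarse}
Let $y,z$ be objective functions on $Q$ such that $y(q')\le y(q)$ implies $z(q')\le z(q)$. Then $z$ has at most as many non-dominated points as $y$.
\end{lemma}
\begin{proof}
The value $y(q)$ determines $z(q)$. If $z(q)$ is non-dominated, choose a solution $q'$ that is efficient for $y$ and has $y(q')\le y(q)$. Then $z(q')=z(q)$. So the non-dominated points of $z$ are images of those of $y$.
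\end{proof}

\subsection{Randomly ordered interval lengths}

\begin{de}
In a \emph{randomly ordered instance} the data $E,Q,\nom,\Gamma$ are fixed. So are, for each objective $i$, a set $U_i\subseteq E$ of $n_i$ \emph{uncertain elements} and numbers $d^i_1\ge\dots\ge d^i_{n_i}\ge0$. Bijections $\pi^i:[n_i]\to U_i$ are drawn uniformly and independently. The element $e=\pi^i(p)$ at \emph{position} $p$ receives the length $\delta_{e,i}=d^i_p$. Elements outside $U_i$ have $\delta_{e,i}=0$.
\end{de}

The sets $U_i$ may overlap or equal $E$. Without loss of generality $\Gamma_i\le n_i$. Upper bounds in this model also hold if all lengths are independent and those of objective $i$ are identically distributed on $U_i$, as one sees by conditioning on their sorted values. For $k=1$ we omit the index $i$. We say that the lengths are \emph{strict} if $d^i_1>\dots>d^i_{n_i}>0$ for all $i$.

\begin{de}
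Let $T\subseteq[n]$ and $0\le\Gamma\le n$. The \emph{head} of $T$ consists of its $\min\{\Gamma,|T|\}$ smallest members. The set $T$ is \emph{$\Gamma$-closed} if it contains every $p\in[n]$ with $|T\cap[p-1]|\ge\Gamma$.
\end{de}

Every $S\subseteq[n]$ with $|S|\le\Gamma$ is the head of exactly one $\Gamma$-closed set $\bar S$. It is $S$ itself if $|S|<\Gamma$, and otherwise it consists of $S$ and all later positions. Every set with head $S$ is contained in $\bar S$. For strict lengths, $b(q)$ and the head of $\pi^{-1}(q\cap U)$ determine each other.

\begin{de}
A set $T\subseteq[n]$ is an \emph{up-set} of a permutation $\sigma$ of $[n]$ if $p\in T$, $p'>p$ and $\sigma(p')>\sigma(p)$ imply $p'\in T$. Let $\rho(T)$ be the probability that $T$ is an up-set of a uniformly random permutation, and put
\[ B(n,\Gamma)=\sum_{T\subseteq[n]\ \Gamma\text{-closed}}\rho(T). \]
\end{de}

Thus $B(n,\Gamma)$ is the expected number of $\Gamma$-closed up-sets. In particular $B(n,0)=1$.

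\subsection{Example: A chain of optional edges}

\begin{example}\label{example_chain}
Let $\varepsilon>0$. The graph $G_n$ has nodes $s=v_0,v_1,\dots,v_n=t$. For each $e\in[n]$ two edges lead from $v_{e-1}$ to $v_e$: an uncertain edge, also called $e$, with nominal cost $0$, and a certain edge with cost $\varepsilon2^e$. We identify an $s$-$t$ path with its set $X\subseteq U=[n]$ of uncertain edges, so that $\nom(X)=\varepsilon\sum_{e\notin X}2^e$. Here $\pi$ is a permutation of $[n]$.
\end{example}

Parallel edges can be avoided by subdividing the certain edges. Our lower bounds rest on the next lemma.

\begin{lemma}\label{lemma_chain}
Consider $G_n$ with strict lengths. Let $T$ be a $\Gamma$-closed up-set of $\pi$ and $X=\pi(T)$. For every path $X'\ne X$ with $\nom(X')\le\nom(X)$ there are $j\in[\Gamma]$ and $p\in[n]$ such that
\begin{enumerate}
\item $b(X)$ and $b(X')$ agree in their first $j-1$ entries,
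\item the $j$-th entry of $b(X')$ is $d_p$, and
\item the non-zero entries of $b(X)$ from the $j$-th on are distinct members of $\{d_{p+1},\dots,d_n\}$.
\end{enumerate}
In particular, $b(X')\le b(X)$ does not hold.
\end{lemma}
\begin{proof}
Write $X'=\pi(T')$. Since the costs double along the chain, the largest member of the symmetric difference $X\triangle X'$ lies in $X'$. Let $p'\in T'\setminus T$ be its position. Every $p''\in T\setminus T'$ has $\pi(p'')<\pi(p')$. Since $T$ is an up-set that does not contain $p'$, this forces $p''>p'$. Hence the smallest member $p$ of $T\triangle T'$ lies in $T'\setminus T$. Put $j=|T\cap[p-1]|+1$. Then $j\le\Gamma$, because $T$ is $\Gamma$-closed and $p\notin T$. The three statements follow since $T$ and $T'$ agree on $[p-1]$.
\end{proof}

Different $\Gamma$-closed up-sets therefore give different non-dominated points of $\zL$. If $\pi$ is decreasing, every set is an up-set and we obtain the worst case of $\sum_{j\le\Gamma}\binom nj$ points. For random $\pi$ we obtain $\Ex[\YL]\ge B(n,\Gamma)$.

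\section{Bounds on the expected number of non-dominated points}

\subsection{Upper bound for arbitrary feasible sets}\label{sec_upper}

We will show that, in any instance with one objective, a given $\Gamma$-closed set $T$ describes a non-dominated point with probability at most $\rho(T)$. The idea is to construct a matrix of rank at most $n!\,\rho(T)$ in which the permutations with this property index a regular triangular submatrix.

\subsubsection{A matrix of small rank}

We use the order of Gale \cite{Gal68}, directed so that smaller sets carry shorter intervals.

\begin{nota}
For $T,T'\subseteq[n]$ we write $T'\preceq T$ if $|T'|=|T|$ and $|T'\cap[p]|\le|T\cap[p]|$ for all $p$. We write $T'\prec T$ if in addition $T'\ne T$.
\end{nota}

Let $\Sym_n$ be the group of permutations of $[n]$ and $s_a$ the transposition of $a$ and $a+1$. We also view $\pi$ as the list $(\pi(1),\dots,\pi(n))$, so $\pi s_a$ arises by exchanging two neighboring entries. A word $(a_1,\dots,a_\ell)$ is \emph{reduced} if its product $s_{a_1}\cdots s_{a_\ell}$ has $\ell$ inversions. Every permutation is the product of a reduced word. On functions $f:\Sym_n\to\R$ define
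\[ (\partial_af)(\pi)=\frac{f(\pi)-f(\pi s_a)}{\pi(a)-\pi(a+1)}\qquad(1\le a<n). \]
We need two properties of these operators.
\begin{enumerate}
\item[(D1)] If $(a_1,\dots,a_\ell)$ is not reduced, then $\partial_{a_1}\cdots\partial_{a_\ell}=0$.
\item[(D2)] If $(a_1,\dots,a_\ell)$ is reduced with product $u$, then $(\partial_{a_1}\cdots\partial_{a_\ell}f)(\pi)$ is a linear combination of $f(\pi u)$ and of values $f(\pi v)$, where $v$ runs through the products of proper subwords. The coefficient of $f(\pi u)$ is not zero.
\end{enumerate}
Property (D1) is classical for the divided differences $P\mapsto(P-s_aP)/(x_a-x_{a+1})$ on polynomials in $x_1,\dots,x_n$ \cite[Chapter~II]{Mac91}. It carries over because every $f$ is the restriction of a polynomial to the points $(\pi(1),\dots,\pi(n))$. Property (D2) follows by expanding the product: a proper subword gives fewer than $\ell$ inversions, so only the full word contributes to $f(\pi u)$.

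\begin{lemma}\label{lemma_matrix}
For every $T\subseteq[n]$ there is a real matrix $M_T$, with rows and columns indexed by $\Sym_n$, such that
\begin{enumerate}
\item all diagonal entries are non-zero,
\item if $\pi'\ne\pi$ and $M_T(\pi,\pi')\ne0$, then $\pi'(T)=\pi(T')$ for some $T'\prec T$, and
\item the rank of $M_T$ is at most $n!\,\rho(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\in\Sym_n$ list first $[n]\setminus T$ and then $T$, both in increasing order. Then $u(T_0)=T$ for $T_0=\{n-|T|+1,\dots,n\}$. The pairs of values that appear in $u$ in decreasing order are those in
\[ I=\{(p,p'):p\in T,\ p'\notin T,\ p<p'\}. \]
Choose a reduced word $(a_1,\dots,a_\ell)$ for $u$, where $\ell=|I|$, and put $D=\partial_{a_1}\cdots\partial_{a_\ell}$. Let $M_T(\pi,\pi')$ be the coefficient of $f(\pi'u)$ in $(Df)(\pi)$. Up to the order of its columns, $M_T$ is the matrix of $D$.

\emph{Statement 1} follows from (D2).

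\emph{Statement 2.} By (D2) we have $\pi'u=\pi v$ for the product $v$ of a proper subword. Hence $\pi'(T)=\pi(T')$ with $T'=v(T_0)$, and we have to show $T'\prec T$.

The sum of the members of $T_0$ exceeds that of $T$ by $|I|=\ell$, and each $s_a$ changes such a sum by at most one. This has two consequences. First, $T'\ne T$. Second, when $s_{a_\ell},\dots,s_{a_1}$ are applied to $T_0$ in turn, every step lowers the sum.

Follow this process, and let $Z$ and $Z'$ be the current sets for the full word and for the subword. We show $Z'\preceq Z$ by induction, starting from $Z=Z'=T_0$. If the next letter is $a$, then $a+1\in Z$ and $a\notin Z$. The set $Z$ becomes $s_a(Z)$, and $Z'$ stays the same or becomes $s_a(Z')$. For $p\ne a$, the number of members in $[p]$ changes for neither set. In $[a]$, the new $Z'$ has at most $|Z'\cap[a-1]|+1$ members and the new $Z$ has exactly $|Z\cap[a-1]|+1$. So $Z'\preceq Z$ is preserved, and finally $T'\preceq T$.

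\emph{Statement 3.} For each $v\in\Sym_n$ choose a reduced word $(a'_1,\dots,a'_m)$ and put $f_v=\partial_{a'_1}\cdots\partial_{a'_m}\chi$, where $\chi$ is the indicator function of the identity. By (D2), $f_v$ is non-zero at $v^{-1}$ and vanishes at every other permutation with at least $m$ inversions. Hence the functions $f_v$ form a basis.

By (D1), $Df_v=0$ unless $(a_1,\dots,a_\ell,a'_1,\dots,a'_m)$ is reduced. If it is reduced, the list $uv$ arises from $u$ by exchanges of neighbors, each of which creates an inversion. So for all $(p,p')\in I$ the value $p'$ still precedes $p$ in $uv$. With $\sigma=(uv)^{-1}$ this reads $\sigma(p')<\sigma(p)$ for all $(p,p')\in I$, which says that $T$ is an up-set of $\sigma$. The map $v\mapsto\sigma$ is injective. Thus $D$ maps all but at most $n!\,\rho(T)$ basis vectors to zero.
\end{proof}

\subsubsection{The upper bound for one objective}

\begin{lemma}\label{lemma_win}
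Let $|U|=n$, $T\subseteq[n]$ and let $F:2^U\to\R\cup\{\infty\}$ be any function. Say that a bijection $\pi:[n]\to U$ \emph{wins for $T$} if
\[ F(\pi(T))<F(\pi(T'))\quad\text{for all }T'\prec T. \]
A uniformly random bijection wins with probability at most $\rho(T)$.
\end{lemma}
\begin{proof}
Identify $U$ with $[n]$. Consider the principal submatrix of $M_T$ indexed by the winning permutations, sorted by $F(\pi(T))$. If $\pi$ wins, $\pi'\ne\pi$ and $M_T(\pi,\pi')\ne0$, then $F(\pi'(T))>F(\pi(T))$ by Lemma~\ref{lemma_matrix}. So the submatrix is triangular with non-zero diagonal. Its number of rows is therefore at most the rank of $M_T$, which is at most $n!\,\rho(T)$.
\end{proof}

\begin{theo}\label{theo_one}
Every randomly ordered instance with one objective, $n$ uncertain elements and budget $\Gamma$ satisfies $\Ex[\YL]\le B(n,\Gamma)$. Equality holds for $G_n$ with any strict lengths.
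\end{theo}
\begin{proof}
The $j$-th entry of $b(q)$ is $d_p$, where $p$ is the $j$-th smallest position used by $q$, or zero if there is no such position. By Lemma~\ref{lemma_coarse}, replacing each $d_p$ by $n+1-p$ does not decrease $\YL$. We may thus assume strict lengths. Define
\[ F(X)=\min\{\nom(q):q\in Q,\ q\cap U\subseteq X\},\qquad\min\emptyset=\infty. \]
This function does not depend on $\pi$.

Fix $\pi$ and an efficient solution $q$. Let $S$ be the head of $\pi^{-1}(q\cap U)$ and $T=\bar S$. Then $b(q)=b(\pi(T))$ and $q\cap U\subseteq\pi(T)$, so $F(\pi(T))\le\nom(q)$. Two efficient solutions with the same $T$ have the same vector $b$ and hence the same nominal cost. Different non-dominated points therefore give different sets $T$.

We claim that $\pi$ wins for $T$. Let $T'\prec T$ and let $q'\in Q$ satisfy $q'\cap U\subseteq\pi(T')$. Then
\begin{equation}\label{eq_dom}
b(q')\le b(\pi(T'))\le b(\pi(T))=b(q).
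\end{equation}
If the second inequality were an equality, $T'$ would have head $S$. Then $T'\subseteq\bar S=T$, which is impossible since $|T'|=|T|$ and $T'\ne T$. So $b(q')\ne b(q)$, and the efficiency of $q$ gives $\nom(q')>\nom(q)$. It follows that $F(\pi(T'))>\nom(q)\ge F(\pi(T))$, also if no such $q'$ exists.

Thus $\YL$ is at most the number of $\Gamma$-closed sets for which $\pi$ wins. Lemma~\ref{lemma_win} gives the upper bound, and Lemma~\ref{lemma_chain} gives equality for $G_n$.
\end{proof}

For non-negative nominal costs, LSA ends with exactly one permanent label at a node $v$ for each non-dominated point of the bottleneck problem on the $s$-$v$ paths \cite[Section~2.2.2]{RSST17}. Apart from the initial label, it creates one label for each permanent label and outgoing edge. We obtain the following bound.

\begin{cor}
On every randomly ordered shortest path instance with one objective and non-negative nominal costs, LSA has in expectation at most $B(n,\Gamma)$ permanent labels at each node and creates at most $1+|E|\,B(n,\Gamma)$ labels.
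\end{cor}

\subsubsection{Extension to the multi-objective case}

With several objectives the nominal costs alone can produce many non-dominated points, so a bound has to take them into account.

\begin{de}
The \emph{width} $W$ of an instance is the largest number of pairwise incomparable vectors in $\{\nom(q):q\in Q\}$.
\end{de}

We have $W=1$ for $k=1$. If all $\nom_i(q)$ are integers between $0$ and $C$, then $W\le(C+1)^{k-1}$. In general $W$ can be exponential in $|E|$.

\begin{theo}\label{theo_multi}
Every randomly ordered instance of width $W$ satisfies
\[ \Ex[\YR]\le\Ex[\YL]\le W\prod_{i=1}^kB(n_i,\Gamma_i). \]
\end{theo}
\begin{proof}
By Lemma~\ref{lemma_coarse} the first inequality holds and we may assume strict lengths. By Dilworth's theorem \cite{Dil50}, $Q$ can be split into $W$ classes, in each of which the nominal cost vectors are totally ordered. An efficient solution is efficient within its class, so it suffices to treat $W=1$. Then $\nom(q')\le\nom(q)$ is equivalent to $h(q')\le h(q)$, where $h=\sum_i\nom_i$. Put
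\[ F(X_1,\dots,X_k)=\min\{h(q):q\in Q,\ q\cap U_i\subseteq X_i\text{ for all }i\}. \]
For tuples $\pi=(\pi^1,\dots,\pi^k)$ and $T=(T_1,\dots,T_k)$ let $\pi(T)=(\pi^1(T_1),\dots,\pi^k(T_k))$. Write $T'\prec T$ if $T'\ne T$ and $T'_i\preceq T_i$ for all $i$, and define winning as in Lemma~\ref{lemma_win}.

The Kronecker product $M_{T_1}\otimes\dots\otimes M_{T_k}$ has non-zero diagonal and rank at most $\prod_in_i!\,\rho(T_i)$. If its entry at $(\pi,\pi')$ is non-zero and $\pi'\ne\pi$, then $\pi'(T)=\pi(T')$ for some $T'\prec T$. Indeed, we take $T'_i=T_i$ in the components where $\pi$ and $\pi'$ agree and apply Lemma~\ref{lemma_matrix} in the others. The winning tuples thus again index a regular triangular submatrix. Since $\pi$ is uniform on all tuples, it wins for $T$ with probability at most $\prod_i\rho(T_i)$.

For an efficient solution $q$ let $T_i$ be the $\Gamma_i$-closed set with the same head as $(\pi^i)^{-1}(q\cap U_i)$. Then $F(\pi(T))\le h(q)$. Since $W=1$, different non-dominated points give different tuples $T$. Let $T'\prec T$ and let $q'\in Q$ satisfy $q'\cap U_i\subseteq\pi^i(T'_i)$ for all $i$. Then \eqref{eq_dom} holds for every objective, and as before $b_i(q')\ne b_i(q)$ whenever $T'_i\ne T_i$. Efficiency gives $h(q')>h(q)$, so $\pi$ wins for $T$. Summing over all tuples of closed sets completes the proof.
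\end{proof}

\begin{remark}
The proofs do not use that $\nom$ is additive. Take $k=2$, $n_1=0$, $\nom_2=0$ and $\Gamma_2=n_2=|E|=n$. Then the robust counterpart has one arbitrary objective and one sum objective with randomly ordered non-negative coefficients. On any feasible set it has at most $B(n,n)\le e^{2\sqrt n}$ non-dominated points in expectation (see Theorem~\ref{theo_growth}). Unlike the polynomial bounds in \cite{BV04,BRV07}, this needs no assumption on densities.
\end{remark}

\subsection{Lower bounds for the uncertain shortest path problem}\label{sec_lower}

\subsubsection{The bottleneck problem and the robust counterpart}

The bottleneck approach computes a superset of what is needed, so one may hope that another method has a smaller bound. The second statement below excludes this when one objective is certain.

\begin{theo}\label{theo_tight}
Let $k\ge2$, $W\ge1$, numbers $0\le\Gamma_i\le n_i$ and strict lengths be given. There is a randomly ordered shortest path instance with these parameters, on a series-parallel graph with non-negative costs, such that:
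\begin{enumerate}
\item $\Ex[\YL]=W\prod_iB(n_i,\Gamma_i)$.
\item If $n_1=0$ and $d^i_p=2^{-p}$ for all $i\ge2$, then also $\Ex[\YR]=W\prod_iB(n_i,\Gamma_i)$. Every algorithm that finds all non-dominated points of the robust counterpart then has at least this expected output size.
\end{enumerate}
\end{theo}
\begin{proof}
Connect $G_{n_1},\dots,G_{n_k}$ in series. Let $U_i$ consist of the uncertain edges of the $i$-th chain, and charge the nominal costs of all chains to objective~1. Append $W$ parallel certain edges with costs $(lK,(W-l)K,0,\dots,0)$, $l\in[W]$. Here $K$ exceeds the sum of all other nominal costs and all interval lengths. A path is a tuple $(X_1,\dots,X_k,l)$. Paths with different $l$ are incomparable under each of $\nom$, $\zL$ and $\zR$. Paths with the same $l$ have comparable nominal costs. So the width is $W$.

Call a path \emph{good} if $X_i=\pi^i(T_i)$ for a $\Gamma_i$-closed up-set $T_i$ of $\pi^i$, for every $i$. By independence the expected number of good paths is $W\prod_iB(n_i,\Gamma_i)$. Let $q$ be good, and let $q'\ne q$ have the same $l$ and $\nom_1(q')\le\nom_1(q)$. In some chain $i$, the path $q'$ differs from $q$ and does not have a higher nominal cost. Lemma~\ref{lemma_chain} applies to this chain and shows that $b_i(q')\le b_i(q)$ fails. Hence no $q'\ne q$ has $\zL(q')\le\zL(q)$.

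Under the assumptions of statement~2 we have $\zR_1=\nom_1$. A path $q'\ne q$ with $\zR(q')\le\zR(q)$ would therefore be of the kind just considered, with $i\ge2$ and $\nom_i(q')=\nom_i(q)$. But Lemma~\ref{lemma_chain} gives
\[ \zR_i(q')-\zR_i(q)\ge2^{-p}-\sum_{p'=p+1}^{n_i}2^{-p'}>0. \]
In both cases the good paths give distinct non-dominated points. Theorem~\ref{theo_multi} turns the resulting lower bounds into equalities.
\end{proof}

\subsubsection{Label setting with other dominance rules}

We return to one objective. LSA deletes a label if another label at the same node is at least as good in every component of $\zL$. Stronger tests are valid. For example, one may compare the nominal cost plus the $j$ largest lengths for $j=0,\dots,\Gamma$, as is done for robust resource constraints in \cite{PDGP15}. The following notion covers every pairwise test that is valid regardless of the rest of the graph.

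\begin{de}
A path $q'$ \emph{safely dominates} a path $q\ne q'$ with the same end nodes if the following holds. Whenever the same finite sequence of new edges, with arbitrary non-negative nominal costs and interval lengths, is appended to both, the robust cost of the extension of $q'$ is at most that of the extension of $q$.

A \emph{pairwise labeling algorithm} starts with the trivial path at $s$ and extends every label that is not deleted along all outgoing edges. It deletes a label only if its path is safely dominated by another path.
\end{de}

\begin{theo}\label{theo_rules}
Let any strict lengths be given, put $d_{n+1}=0$, and let $\varepsilon2^{n+1}\le\min_{p\in[n]}(d_p-d_{p+1})$. On $G_n$, every pairwise labeling algorithm ends with at least as many labels at $t$ as $\pi$ has $\Gamma$-closed up-sets. Their expected number is thus at least $B(n,\Gamma)$, which LSA attains.
\end{theo}
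\begin{proof}
Let $X=\pi(T)$ for a $\Gamma$-closed up-set $T$. Assume that the label of an initial part of $X$ is deleted. Replacing this part by a path that safely dominates it gives an $s$-$t$ path $X'$ that safely dominates $X$. Let $\beta_j$ denote the sum of the first $j$ entries of $b$. Appending $\Gamma-j$ edges with nominal cost $0$ and interval length $d_1$ to both paths shows
\[ \nom(X')+\beta_j(X')\le\nom(X)+\beta_j(X)\qquad\text{for }j=0,\dots,\Gamma. \]
The case $j=0$ allows us to apply Lemma~\ref{lemma_chain}. For the indices $j$ and $p$ given there,
\[ \beta_j(X')-\beta_j(X)\ge d_p-d_{p+1}\ge\varepsilon2^{n+1}>\nom(X)-\nom(X'), \]
a contradiction. So the label of $X$ reaches $t$ and is kept.
\end{proof}

Theorem~\ref{theo_rules} concerns the method only. With one objective the robust problem itself can be solved by $n+1$ shortest path computations \cite{BS03}.

\section{Growth of the bound}\label{sec_growth}

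\subsection{Exact values and asymptotics}

Let $N(n,r)$ be the expected number of up-sets of size $r$ of a random permutation of $[n]$. Thus $N(n,0)=1$, and $N(n,r)=0$ for $r>n$.

\begin{lemma}\label{lemma_rec}
For $1\le r\le n$ and $1\le\Gamma\le n$,
\begin{align}
N(n,r)&=N(n-1,r)+\frac1n\sum_{h=1}^rN(n-h,r-h),\label{eq_N}\\
B(n,\Gamma)&=\sum_{h=0}^{\Gamma-1}N(n,h)+\sum_{m=0}^{n-1}N(m,\Gamma-1).\label{eq_B}
\end{align}
\end{lemma}
\begin{proof}
The up-sets of $\sigma$ without position $1$ are the up-sets of the other $n-1$ entries. With probability $1/n$, the value $\sigma(1)$ is the $h$-th largest. The up-sets containing $1$ then consist of the positions of the $h$ largest values and an arbitrary up-set of the remaining $n-h$ entries, whose order is uniformly random. This proves \eqref{eq_N}.

All sets with fewer than $\Gamma$ members are $\Gamma$-closed. Any other $\Gamma$-closed set has a unique representation $S\cup\{m+1,\dots,n\}$ with $m<n$, $S\subseteq[m]$ and $|S|=\Gamma-1$. It is an up-set exactly if $S$ is an up-set of the first $m$ entries. This proves \eqref{eq_B}.
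\end{proof}

For example, $B(n,1)=n+1$ and $B(n,2)=1+H_1+\dots+H_n$, where $H_m$ is the $m$-th harmonic number. For $L\ge0$ put
\[ \Lambda_r(L)=\sum_{j=0}^r\binom rj\frac{L^j}{j!},\qquad\text{so that}\qquad\Lambda_r(L)\le\sum_{j\ge0}\frac{(rL)^j}{(j!)^2}\le e^{2\sqrt{rL}}. \]

\begin{theo}\label{theo_growth}
Let $1\le\Gamma\le n$ and $L=\ln(n/\Gamma)$. Limits are taken for $n\to\infty$.
\begin{enumerate}
\item $B(n,n)=\Lambda_n(1)\sim e^{2\sqrt n}/(2\sqrt{\pi e}\,n^{1/4})$, and $B(n,\Gamma)$ is non-decreasing in $\Gamma$.
\item For fixed $\Gamma$ we have $B(n,\Gamma)\sim n(\ln n)^{\Gamma-1}/(\Gamma-1)!$.
\item $\Lambda_\Gamma(L)\le B(n,\Gamma)\le(n+1)\exp(2\sqrt{\Gamma L}+2\sqrt\Gamma)$.
\item If $\Gamma/\ln n\to\infty$ and $\Gamma/n\to0$, then $\ln B(n,\Gamma)\sim2\sqrt{\Gamma L}$.
\item For $\Gamma=\Gamma(n)$, the number $B(n,\Gamma)$ is bounded by a polynomial in $n$ if and only if $\Gamma=O(\log n)$.
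\end{enumerate}
\end{theo}
\begin{proof}
\emph{Statement 1.} Every $\Gamma$-closed set is $(\Gamma+1)$-closed, and every set is $n$-closed. Taking the minimal ones among the points $(p,\sigma(p))$, $p\in T$, is a bijection from the up-sets $T$ to the decreasing subsequences of $\sigma$. Their expected number is $\sum_j\binom nj/j!$. The asymptotic value of this sum is taken from \cite{LP81}.

\emph{Statement 2.} We show $N(n,r)\sim(\ln n)^r/r!$ by induction on $r$. The case $r=0$ is clear. For $r\ge1$, \eqref{eq_N} and the induction hypothesis give $N(n,r)-N(n-1,r)\sim(\ln n)^{r-1}/((r-1)!\,n)$, and we sum over $n$. Now apply \eqref{eq_B}.

\emph{Statement 3.} Put $A(n,\Gamma)=\sum_{r\le\Gamma}N(n,r)$. Removing the last member $m+1$ from an up-set of size $\Gamma$ leaves an up-set of the first $m$ entries. Hence $N(n,\Gamma)\le\sum_{m<n}N(m,\Gamma-1)$. Moreover, $N(m,r)$ is non-decreasing in $m$ by \eqref{eq_N}. So \eqref{eq_B} gives
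\[ A(n,\Gamma)\le B(n,\Gamma)\le(n+1)A(n,\Gamma). \]
Summing \eqref{eq_N} over its first argument yields, for $r\ge1$,
\[ N(n,r)=\sum_{y=0}^{n-r}\frac1{r+y}\sum_{x=0}^{r-1}N(x+y,x). \]
By iteration, $A(n,\Gamma)$ is the total weight of all integer sequences $(x_1,y_1),\dots,(x_j,y_j)$ with
\[ \Gamma\ge x_1>\dots>x_j\ge1,\qquad y_1\ge\dots\ge y_j\ge0,\qquad x_1+y_1\le n. \]
Here a sequence has weight $\prod_l1/(x_l+y_l)$, and the empty sequence has weight $1$.

For the lower bound keep only the sequences with $y_1\le n-\Gamma$ and use $x_l\le\Gamma$. Those of length $j$ have total weight at least
\[ \binom\Gamma j\frac1{j!}\Big(\sum_{y=0}^{n-\Gamma}\frac1{\Gamma+y}\Big)^j\ge\binom\Gamma j\frac{L^j}{j!}. \]
For the upper bound note that the sums $x_l+y_l$ decrease strictly. Split a sequence into its initial part, where these sums exceed $\Gamma$, and the rest. The initial part is determined by its set of $x$-values and its set of sums. Since $\sum_{m=\Gamma+1}^n1/m\le L$, the possible initial parts have total weight at most $\Lambda_\Gamma(L)$. The possible remaining parts have total weight at most $A(\Gamma,\Gamma)=\Lambda_\Gamma(1)$. Thus $A(n,\Gamma)\le\Lambda_\Gamma(L)\Lambda_\Gamma(1)$.

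\emph{Statement 4.} Here $L\to\infty$ and $L=o(\Gamma)$. Both $\sqrt\Gamma$ and $\ln n=L+\ln\Gamma$ are $o(\sqrt{\Gamma L})$, so statement~3 gives the upper bound. Let $j=\lfloor\sqrt{\Gamma L}\rfloor=o(\Gamma)$. The $j$-th term of $\Lambda_\Gamma(L)$ is at least $((\Gamma-j)L)^j/(j!)^2$, which is $e^{(2+o(1))j}$ by Stirling's formula.

\emph{Statement 5.} If $\Gamma=O(\log n)$, the bound in statement~3 is polynomial. Otherwise $\Gamma/\ln n\to\infty$ along a subsequence. By monotonicity we may replace $\Gamma$ by $\min\{\Gamma,\lfloor\sqrt n\rfloor\}$, and statement~4 gives $\ln B(n,\Gamma)/\ln n\to\infty$ along this subsequence.
\end{proof}

\subsection{Typical orders}

The superpolynomial lower bounds of Section~\ref{sec_lower} are not caused by rare orders. They count closed up-sets, and up to a constant factor in the exponent almost all permutations have as many of these as the expectation suggests.

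\begin{lemma}
Let $\ln(en)\le\Gamma\le n$ and $\lambda=\ln(en/\Gamma)$. With probability tending to one as $n\to\infty$, a random permutation of $[n]$ has at least $2^{\sqrt{\Gamma\lambda}/40}$ $\Gamma$-closed up-sets.
\end{lemma}
\begin{proof}
Generate the permutation from $n$ independent uniform points in $[0,1]^2$, ranking both coordinates in decreasing order. An up-set is then a set of points that contains, with each point, all points to its lower left. Note that $1\le\lambda\le\Gamma$. Put $g=\lceil\sqrt{\Gamma\lambda}\rceil$, $\eta=\lambda/g\le1$, $\alpha=\Gamma/(8n\lambda)$ and
\[ x_j=\sqrt\alpha\,e^{j\eta-\lambda/2},\qquad y_j=\alpha/x_j\qquad(j=0,\dots,g). \]
These numbers are at most $\sqrt{e/(8\lambda)}<1$. Each of the $g$ rectangles $(x_{j-1},x_j)\times(y_j,y_{j-1})$ has area $\alpha(e^\eta+e^{-\eta}-2)\ge\alpha\eta^2\ge1/(32n)$. So it contains a point with probability at least $1-e^{-1/32}>0.03$. The rectangles are disjoint, so these events have non-positive covariances. The region $R=\bigcup_{j=1}^g[0,x_j]\times[0,y_{j-1}]$ has area
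\[ \alpha\big(1+g(e^\eta-1)\big)\le3\alpha\lambda=\frac{3\Gamma}{8n}. \]
By Chebyshev's inequality, with probability tending to one at least $g/40$ rectangles contain a point and $R$ contains fewer than $\Gamma$ points. Choose one point in each of these rectangles. The chosen points are pairwise incomparable, so their subsets generate different up-sets. These lie in $R$, have fewer than $\Gamma$ members, and hence are $\Gamma$-closed.
\end{proof}

\section{Conclusion}

For randomly ordered interval lengths we have determined the exact maximum of the expected number of non-dominated points in the bottleneck approach. With one objective, LSA creates polynomially many labels in expectation for logarithmic budgets and subexponentially many for all budgets. Beyond logarithmic budgets it needs superpolynomially many on a chain, and so does every pairwise labeling algorithm. An improvement therefore has to use something else, such as information about the rest of the graph or comparisons of one label with several others at once. With one certain and at least one uncertain objective, the bound is attained by the required output itself.

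Several questions remain. Our extremal graphs contain certain edges, and we do not know the exact maximum for graphs in which every edge is uncertain. In the experiments of \cite{RSST17} the range of a random interval length depends on the nominal cost of its edge. Our model does not cover this, and it would be interesting to extend Lemma~\ref{lemma_win} to independent lengths with different distributions. Finally, the width $W$ also counts dominated nominal cost vectors, and one may ask whether a smaller parameter can take its place in Theorem~\ref{theo_multi}.

\end{document}
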